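# Photon Noise, Ptychographic Imaging and the Range of Phase Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the phase of an unbounded object can be recovered from ptychographic data with a fixed dose $\lambda$ per frame. The Fisher information of the frames defines an effective resistance $R_\psi(p,p')\asymp\log|p-p'|$ between pixels. For large $\lambda$, we show that the best achievable correlation between the estimated and the true phase difference is $\exp(-(1+o(1))R_\psi(p,p')/2\lambda)$, uniformly over all distances and all objects with transmission bounded away from zero. One synchronization algorithm attains this value for every such object. Its error is exactly centered and meets the Cramér–Rao bound, up to the factor $1+o(1)$, for every linear functional of the phase.

*Keywords: phase retrieval, ptychography, phase synchronization, Poisson noise, Cramér–Rao bound, phase unwrapping*

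## 1. Introduction

A diffraction experiment counts photons and loses the phase of the wave. Ptychography compensates for this loss by moving a small probe across the specimen, so that each region appears in several diffraction patterns. The scan can be extended almost without limit. The number of photons per pattern cannot, because radiation destroys the specimen. A large image is therefore assembled from many frames, each with a fixed amount of noise.

Marchesini, Tu and Wu [20] recognized this assembly as a *phase synchronization* problem. They pointed out that distant frames are only weakly coupled, and introduced a frame-wise synchronization step to carry the phase over long distances. In simulations on an image of fixed size, they found a reconstruction error proportional to the noise. Among the questions they left open are the effect of noise, the choice of lens and scan, and the passage to very large data sets. These questions meet in a single one. At a given dose, how far across the specimen can the phase be synchronized, and how accurately?

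Earlier results do not answer it. Chen and Fannjiang [7] proved uniqueness and local convergence of projection algorithms for random masks. The robust recovery guarantees in [19, 23] deteriorate polynomially with the size of the object. The Cramér–Rao bound is used to compare and design experiments [4, 10, 24], but the classical argument that it can be attained fixes the object size and sends the dose to infinity.

More is known for abstract synchronization, where phase differences are observed with independent noise of a known law. The Cramér–Rao bound is then an effective resistance [3], and the exact minimax risk is known on random graphs of growing degree [12]. On the planar grid, the correlation with the truth must vanish at large distances, in contrast with higher dimensions [1, 15]. The analogy with the XY model [11, 21, 22] suggests a power law; see also the reconstruction theorem in [14].

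Ptychography has a difficulty that these models do not have. Its noise is not added to the phases, and its law depends on the unknown object. A phase difference estimated from one frame is in general biased, and a bias can accumulate in proportion to the distance. Even an exponentially small bias eventually dominates a random error whose variance is logarithmic. In addition, at any fixed dose a positive fraction of the frames are grossly wrong, and they create vortices in the estimated phase.

We prove two main results. Let $R_\psi(p,p')/\lambda$ be the Cramér–Rao bound for the phase difference $\Delta$ between pixels $p$ and $p'$, when all other phases and all amplitudes are unknown. Fix $\varepsilon>0$, and let the dose exceed a threshold that depends neither on the object nor on the pixels.

First, Theorem 6.2 gives one algorithm for which
$$\mathbb E\cos(\hat\Delta-\Delta)\ \ge\ \exp\Big(-(1+\varepsilon)\frac{R_\psi(p,p')}{2\lambda}\Big)$$
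for every object and every pair of pixels. No statistical model of the object is assumed. The key point is that, up to a positive factor, the products $\psi(p)\overline{\psi(p')}$ within a frame are *polynomials* in the intensities. This allows us to remove the bias exactly.

Second, Theorem 6.3 shows that no method can replace $1+\varepsilon$ by a constant below $1-\varepsilon$, even on average over small perturbations of one known object. Hence the phase can be synchronized over $e^{\Theta(\lambda)}$ pixels, and beyond that range the correlation follows a power law. At low dose it decays exponentially. The lens and the scan enter the high-dose law only through $R_\psi$.

The paper is organized as follows. Section 2 describes the experiment, and Section 3 studies the resistance $R_\psi$. Section 4 constructs centered and efficient estimates within a frame. Section 5 removes the vortices. Section 6 presents the algorithm and proves the main theorems.

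## 2. Background and notations

### 2.1. Notation

For lattice points, $|t|$ is the maximum norm and $B(t,\rho)$ is the corresponding ball in $\mathbb Z^2$. For other vectors, $\|v\|$ is the Euclidean norm, while products, moduli and exponentials are taken entrywise. The $L^k$ norm of a random variable is $\|X\|_k$.

The positive constants $c,C,\alpha$ depend only on the parameters $\omega,U,s,b,a_0$ introduced below. Further dependence is shown by a subscript. We often use the following fact: if the $X_t$ are centered, and $X_t,X_{t'}$ are independent whenever $|t-t'|>L\ge1$, then
$$\Big\|\sum_{t\in\mathbb Z^2} X_t\Big\|_2^2\le CL^2\sum_t\|X_t\|_2^2. \tag{1}$$

### 2.2. The ptychography experiment with photon noise

Fix $0<a_0<1$. The object is an arbitrary element of
$$\mathcal O=\{\psi:\mathbb Z^2\to\mathbb C:\ a_0\le|\psi|\le1\},$$
and $\theta=\arg\psi$ is its phase. The known probe $\omega$ has finite support $\Omega\subset\mathbb Z^2$ and satisfies $\|\omega\|=1$. It is scanned with an integer step $s\ge1$. The frame $t\in\mathbb Z^2$ sees $\psi_{(t)}(r)=\psi(st+r)$, $r\in\Omega$.

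Propagation to the detector is an isometry $U:\mathbb C^\Omega\to\mathbb C^M$, such as the oversampled Fourier transform. With a known background $b>0$, put
$$\mu(\varphi)=|U(\omega\varphi)|^2+b,\qquad \mu_t=\mu(\psi_{(t)}).$$
The data are independent Poisson counts $N_t(q)$ with means $\lambda\mu_t(q)$, for $q=1,\dots,M$. We call $\lambda$ the *dose*.

**Assumption 2.1.** The support $\Omega$ contains $\{0,\dots,s\}^2$.

Thus neighboring frames overlap, and each pixel $p$ lies in its *home frame* $\lfloor p/s\rfloor$.

**Assumption 2.2.** There are polynomials $W$ and $G_r$, $r\in\Omega$, on $\mathbb R^M$, with $W$ and $G_0$ real, such that for every nowhere vanishing $\varphi\in\mathbb C^\Omega$,
$$W(\mu(\varphi))>0,\qquad G_r(\mu(\varphi))=W(\mu(\varphi))\,\varphi(r)\overline{\varphi(0)}.$$

This assumption follows from two standard conditions for uniqueness in phase retrieval: irreducibility [6, 13] and genericity [8]. A lattice polygon is *indecomposable* if it is not the Minkowski sum of two lattice polytopes that each have more than one point.

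**Proposition 2.3.** *Assumption 2.2 holds for every probe with support $\Omega$ in each of the following cases.*

*(a) The convex hull $K$ of $\Omega$ is indecomposable, and $U$ is the discrete Fourier transform on a grid modulo which the points of $\Omega-\Omega$ are distinct.*

*(b) $M\ge4|\Omega|-4$, and the range of $U$ lies outside a set of measure zero.*

*Proof.* Let $\mathcal A$ be the complex linear map on matrices with $\mathcal A(\varphi\varphi^*)=|U(\omega\varphi)|^2$. Let $\mathcal X$ be the cone of all complex matrices $xy^T$. In each case we find a real polynomial $W$ in the intensities, positive at $\mathcal A(\varphi\varphi^*)$, such that:

1. $\mathcal A$ vanishes on $\mathcal X$ only at $0$;
2. on $\mathcal X\cap\{W\circ\mathcal A\ne0\}$, the map $\mathcal A$ and its differential are injective.

These properties suffice. By property 1 and homogeneity, $\mathcal A|_{\mathcal X}$ is a finite morphism. A finite injective morphism of complex varieties with injective differential is an isomorphism onto its closed image [18, Theorem 14.9]. We apply this over the affine set $\{W\ne0\}$. Each matrix entry is then a polynomial in the intensities divided by a power of $W$. Rename a common such power $W$, and replace $G_0$ by its real part.

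(a) The vector $\mathcal A(xy^T)$ is linearly equivalent to the list of coefficients of the Laurent polynomial $PQ$, where
$$P(w)=\sum_r\omega(r)x(r)w^r,\qquad Q(w)=\sum_r\overline{\omega(r)}y(r)w^{-r}.$$
This gives property 1.

Let $W$ be the product of the coefficients at the vertices of $K-K$. Each is a single term $\omega(v)\overline{\omega(v')}x(v)y(v')$, where $v,v'$ are vertices of $K$, and every vertex occurs in both roles. Opposite coefficients are conjugate for real intensities, so $W$ is real and has the required positivity.

If $W\ne0$, the Newton polygons of $P$ and $Q$ are $K$ and $-K$. Newton polygons add under multiplication, so $P$ and $Q$ are irreducible. They are not associates, because a centrally symmetric lattice polygon has a lattice segment as a summand. Unique factorization now determines $P$ and $Q$ up to reciprocal scalars, which proves injectivity.

If $\dot PQ+P\dot Q=0$, then $P$ divides $\dot P$. Since $\dot P$ is supported in $K$, we get $\dot P=cP$ and $\dot Q=-cQ$. The corresponding tangent vector to $\mathcal X$ is zero.

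(b) Matrices of rank at most two form a projective variety of dimension $4|\Omega|-5$. No nonzero matrix $X$ satisfies $f^*Xf=0$ for all $f$. Hence, for almost every $f$, this equation lowers the dimension of every component of a given subvariety.

After $4|\Omega|-4$ generic rows, the kernel of $\mathcal A$ therefore contains no nonzero matrix of rank at most two. This property depends only on the range of $U$. It implies properties 1 and 2, with $W$ the total intensity. ∎

*Remark.* Any probe with support $\{0,\dots,m-1\}^2$, $m\ge3$, falls under (a) once the three pixels $(-1,-1)$, $(m,0)$, $(0,m)$ are given arbitrarily small nonzero amplitudes. The hull then has the primitive edges $(m+1,1)$, $(-1,m-1)$, $(1-m,1)$, $(-1,-m-1)$. No proper nonempty subset of them sums to zero, so the hull is indecomposable.

### 2.3. The Fisher information and the effective resistance

A frame does not see a constant phase. We therefore work in the real Euclidean space
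$$\mathcal V=\{v\in\mathbb C^\Omega:\operatorname{Im}v(0)=0\},\qquad \langle v,w\rangle=\operatorname{Re}v^*w.$$
For $u:\mathbb Z^2\to\mathbb C$, define $\nabla_tu\in\mathcal V$ by
$$\nabla_tu(r)=u(st+r)-i\operatorname{Im}u(st).$$
Let $J(\varphi)v$ be the derivative of $x\mapsto\mu(\varphi e^{xv})$ at $x=0$. The Fisher information of a frame per unit dose is the operator on $\mathcal V$ given by
$$H(\varphi)=J^T\operatorname{diag}(\mu)^{-1}J.$$
We write $H_t=H(\psi_{(t)})$.

Put $A_r=|G_r|^2$ and $B=WG_0$, so that $A_r/B=|\varphi(r)|^2$ at $\mu(\varphi)$. Let $\mathcal M$ be the compact set $\{\mu(\varphi):a_0\le|\varphi|\le1\}$. The map
$$\Phi=(G_r/\sqrt B)_{r\in\Omega}$$
is smooth near $\mathcal M$, and recovers $\varphi$ from $\mu(\varphi)$ up to a constant phase. Consequently $J$ is injective on $\mathcal V$, both $J$ and $H$ are Lipschitz functions of $\mu\in\mathcal M$, and
$$cI\preceq H_t\preceq CI. \tag{2}$$

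**Definition 2.4.** A *contrast* is a finitely supported function $f:\mathbb Z^2\to\mathbb R$ with sum zero. Write $f[u]=\sum_pf(p)\operatorname{Im}u(p)$. The *resistance* of $f$ is
$$R_\psi(f)=\sup_u\Big(2f[u]-\sum_t\langle\nabla_tu,H_t\nabla_tu\rangle\Big).$$
When $f=\delta_{p'}-\delta_p$ we write $R_\psi(p,p')$.

The number $R_\psi(f)/\lambda$ is the Cramér–Rao bound for $\sum_p f(p)\theta(p)$, with the rest of the object treated as a nuisance parameter.

## 3. Some properties of the resistance

For a set $\Lambda$ of frames, let $\mathcal D(u;\Lambda)=\sum_{t\in\Lambda}\|\nabla_tu\|^2$, and let $\mathcal D(u)=\mathcal D(u;\mathbb Z^2)$. By Assumption 2.1,
$$\sum_p(\operatorname{Re}u(p))^2+\sum_{p\sim p'}(\operatorname{Im}u(p)-\operatorname{Im}u(p'))^2\le C\mathcal D(u), \tag{3}$$
where the second sum is over nearest neighbors.

The functions with $\mathcal D(u)<\infty$, modulo imaginary constants, form a Hilbert space. A *flow* for $f$ is an element $j\in\ell^2(\mathbb Z^2;\mathcal V)$ such that $\sum_t\langle j_t,\nabla_tv\rangle=f[v]$ for all $v$ in this space. If $j$ is finitely supported, the identity holds for every $v$. Lemmas 3.1 and 3.3 hold for any family $(H_t)$ satisfying (2).

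**Lemma 3.1.** *The supremum in Definition 2.4 is attained at a potential $u$ that depends linearly on $f$. The flow $j_t=H_t\nabla_tu$ minimizes $\sum_t\langle j_t,H_t^{-1}j_t\rangle$ among flows for $f$, and the minimum is $f[u]=R_\psi(f)$. Finitely supported flows are dense among the flows for $f$.*

*Proof.* The first two statements follow from the Riesz representation theorem and the Cauchy–Schwarz inequality. A finitely supported flow exists, by telescoping along paths.

Suppose that $v\in\ell^2(\mathbb Z^2;\mathcal V)$ is orthogonal to all finitely supported flows for $0$. By linear algebra, $v$ is a gradient on each box of frames. Its potential on a box is unique up to an imaginary constant, so $v$ is a gradient on $\mathbb Z^2$. It is therefore orthogonal to all flows for $0$, which proves density. ∎

**Lemma 3.2.** *Let $V$ be the covariance matrix of the probability distribution $|\omega|^2$ on $\Omega$. For $p\ne p'$ and $\psi\in\mathcal O$,*
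$$\max\Big(c,\ \frac{s^2\log|p-p'|}{4\pi\sqrt{\det V}}-C\Big)\le R_\psi(p,p')\le C\log(1+|p-p'|).$$

*Proof.* The upper bound follows from (3) and the logarithmic effective resistance of $\mathbb Z^2$. The bound $c$ follows by testing multiples of $i\delta_{p'}$.

We have $(Jv)(q)^2/\mu(q)\le4|U(\omega\varphi v)(q)|^2$, and $J$ annihilates imaginary constants. So for real $h$, the energy of $ih$ in frame $t$ is at most four times the variance of $h(st+\cdot)$ under $|\omega|^2$. Take
$$h(y)=g(y-p)-g(y-p'),\qquad g(y)=\tfrac12\log(1+y^TV^{-1}y).$$
Then $h(p')-h(p)=2\log|p-p'|+O(1)$. Linearizing $h$ on each frame produces summable errors, so the total energy is at most
$$\frac4{s^2}\int\nabla h^TV\nabla h+O(1)=\frac{16\pi\sqrt{\det V}}{s^2}\log|p-p'|+O(1).$$
It remains to optimize over multiples of $ih$. ∎

The forms $H_t$ need not satisfy a maximum principle. To control the potential we use instead the hole-filling method for planar elliptic systems [25, 9].

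Fix $p,p'$. Let $\varrho(t)$ be one plus the distance from $t$ to the nearer of their home frames. Let $\mathcal S_k=\{t:2^k\le\varrho(t)<2^{k+1}\}$.

**Lemma 3.3.** *Let $u$ be the potential of $\delta_{p'}-\delta_p$, and let $w_t=\|\nabla_tu\|$. For some $\alpha\in(0,1]$ and all $k$ and $t$,*
$$\sum_{t\in\mathcal S_k}w_t^2\le C,\qquad w_t\le C\varrho(t)^{-\alpha}. \tag{4}$$

*Proof.* Call a finite-energy function $h$ *harmonic on $\Lambda$* if $\sum_t\langle H_t\nabla_th,\nabla_tv\rangle=0$ for all finite-energy $v$ whose gradient vanishes outside $\Lambda$.

Consider concentric balls $B_\rho\subset B_{2\rho}$ with $\rho\ge C$, and let $\mathcal R=B_{2\rho}\setminus B_\rho$. Let $\bar h$ be the mean of $\operatorname{Im}h(st)$ over $\mathcal R$. Choose a $C/\rho$-Lipschitz cutoff $\chi$ that equals $1$ on the frames in $B_\rho$ and $0$ on the frames outside $B_{2\rho}$. For $v=\chi(h-i\bar h)$ and for $v=(1-\chi)(h-i\bar h)$,
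$$\|\nabla_tv\|\le\|\nabla_th\|+C\rho^{-1}|\operatorname{Im}h(st)-\bar h|.$$
The Poincaré inequality gives $\mathcal D(v;\mathcal R)\le C\mathcal D(h;\mathcal R)$.

If $h$ is harmonic on $B_{2\rho}$, testing with the first $v$ gives $\mathcal D(h;B_\rho)\le C\mathcal D(h;\mathcal R)$. If $h$ is harmonic outside $B_\rho$, testing with the second gives $\mathcal D(h;B_{2\rho}^c)\le C\mathcal D(h;\mathcal R)$. Iterating, for $1\le\rho\le\rho'$ we obtain
$$\begin{aligned}
\mathcal D(h;B_\rho)&\le C(\rho/\rho')^{2\alpha}\mathcal D(h;B_{\rho'})&&\text{if $h$ is harmonic on }B_{\rho'},\\
\mathcal D(h;B_{\rho'}^c)&\le C(\rho/\rho')^{2\alpha}\mathcal D(h)&&\text{if $h$ is harmonic outside }B_\rho.
\end{aligned}\tag{5}$$

Fix $t_0$ and put $\Lambda=B(t_0,\varrho(t_0)/4)$. Let $h$ solve
$$\sum_t\langle H_t\nabla_th,\nabla_tv\rangle=\sum_{t\in\Lambda}\langle H_t\nabla_tu,\nabla_tv\rangle\quad\text{for all finite-energy }v.$$
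Then $\mathcal D(h)\le C\mathcal D(u;\Lambda)$, and $h$ is harmonic outside $\Lambda$.

By the Poincaré inequality and the second line of (5), the means of $\operatorname{Im}h(st)$ over successive dyadic annuli around $\Lambda$ have geometrically decreasing differences. All of them therefore lie within $C\mathcal D(h)^{1/2}$ of one number.

Let $t_1$ be the home frame of $p$, and $\rho=|t_1-t_0|\ge\varrho(t_0)-1$. If $\rho$ is large, $h$ is harmonic on $B(t_1,\rho/2)$. Telescoping over dyadic balls around $t_1$, with the first line of (5), shows that $\operatorname{Im}h(p)$ is within $C\mathcal D(h)^{1/2}$ of the annular mean at radius $\rho$. If $\rho$ is bounded, this is immediate. The same holds for $p'$. Taking $v=u$ gives
$$c\,\mathcal D(u;\Lambda)\le\operatorname{Im}(h(p')-h(p))\le C\mathcal D(u;\Lambda)^{1/2}.$$

Thus $\mathcal D(u;\Lambda)\le C$. Each $\mathcal S_k$ is covered by a bounded number of such balls, which proves the first bound. When $\varrho(t_0)\ge2$, the function $u$ is harmonic on $\Lambda$, so (5) proves the second. ∎

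## 4. Unbiased estimation within a frame

Assigning the photons at random to several groups splits the data into independent Poisson data sets whose doses add up to $\lambda$. Fix a small $\delta>0$. We use three groups, with doses $\delta\lambda$, $\delta\lambda$ and $\lambda'=(1-2\delta)\lambda$. Throughout, $\lambda$ is large in terms of $\delta$.

The first group is the *pilot*. Let $\tilde\mu_t$ be a point of $\mathcal M$ nearest to its counts divided by $\delta\lambda$. Let $\tilde H_t$ be the information at $\tilde\mu_t$. Then
$$d_t:=\|\tilde\mu_t-\mu_t\|\le C,\qquad\mathbb Ed_t\le C_\delta\lambda^{-1/2}. \tag{6}$$

### 4.1. Phase differences with symmetric errors

The second group gives inefficient estimates whose errors are exactly symmetric, whatever the object.

**Lemma 4.1.** *From the second group one can generate angles*
$$Y_t(r)\equiv\theta(st+r)-\theta(st)+\xi_t(r)\pmod{2\pi},\qquad r\in\Omega\setminus\{0\}.$$
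*For every $\psi\in\mathcal O$, the errors $\xi_t(r)\in(-\pi,\pi]$ are independent, symmetric and without atoms, and $\|\xi_t(r)\|_k\le C_{\delta,k}\lambda^{-1/2}$.*

*Proof.* Reserve $m=\lfloor\delta\lambda/|\Omega|\rfloor$ exposures of unit dose for each pair $(t,r)$. One such exposure gives the count vector $k\in\mathbb N^M$ with probability $e^{-\sum_q\mu_t(q)}\mu_t^k/k!$, in multi-index notation.

Write $G_r(\mu)=\sum_kg_k\mu^k$. Set $F(k)=k!g_k/C$, with $C$ chosen so that $|F|\le1$. Then
$$\mathbb EF=C^{-1}e^{-\sum_q\mu_t(q)}G_r(\mu_t)=\gamma e^{i\Delta},$$
where $\Delta=\theta(st+r)-\theta(st)$ and $c\le\gamma\le1$.

Given $k$, draw an angle $\phi$ with density $(1+\operatorname{Re}(e^{-i\phi}F(k)))/2\pi$. Its unconditional density is
$$\frac{1+\gamma\cos(\phi-\Delta)}{2\pi}.$$
Let $Y_t(r)$ be the argument of the sum of the $m$ resulting numbers $e^{i\phi}$. Its error is symmetric and has no atoms. Since $\mathbb Ee^{i(\phi-\Delta)}=\gamma/2$, Hoeffding's inequality gives $\mathbb P(|\xi_t(r)|>x)\le Ce^{-cmx^2}$. ∎

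We set $Y_t(0)=\xi_t(0)=0$.

### 4.2. The efficient correction

Let $N'_t$ be the counts in the third group. The error of an ideal linearized estimator is
$$\zeta_t=H_t^{-1}J(\psi_{(t)})^T\operatorname{diag}(\mu_t)^{-1}(N'_t/\lambda'-\mu_t).$$
These vectors are independent and centered, with covariance $H_t^{-1}/\lambda'$. In the rest of this section, expectations and norms are conditional on the pilot.

**Lemma 4.2.** *Let $G$ be one of $G_r,A_r,B$. There is a statistic $\hat G_t$, computed from $N'_t$ and $\tilde\mu_t$, such that $\mathbb E\hat G_t=G(\mu_t)$ and*
$$\Big\|\hat G_t-G(\mu_t)-\frac d{dx}\Big|_{x=0}G\big(\mu(\psi_{(t)}e^{x\zeta_t})\big)\Big\|_6\le C(d_t\lambda^{-1/2}+\lambda^{-1}).$$

*Proof.* We change $G$ away from $\mathcal M$ so that it acquires the efficient derivative. Let $\Pi=JH^{-1}J^T\operatorname{diag}(\mu)^{-1}$, which is a projection onto the range of $J$. The polynomial map
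$$T(y)=B(y)(y-b)-\big|U\big((\omega(r)G_r(y))_{r\in\Omega}\big)\big|^2$$
equals $B(y)(y-\mu(\Phi(y)))$ near $\mathcal M$, so it vanishes on $\mathcal M$. The derivative of $\mu\circ\Phi$ takes values in the range of $J$. Hence $(\Pi-I)DT=B(\Pi-I)$ on $\mathcal M$. Define
$$\tilde G=G+B(\tilde\mu_t)^{-1}DG(\tilde\mu_t)(\Pi(\tilde\mu_t)-I)T.$$

This polynomial has bounded degree and coefficients, and it agrees with $G$ on $\mathcal M$. Its derivative at $\tilde\mu_t$ is $DG(\tilde\mu_t)\Pi(\tilde\mu_t)$. Its derivative at $\mu_t$ is therefore $DG(\mu_t)\Pi(\mu_t)+O(d_t)$.

Obtain $\hat G_t$ from $\tilde G$ by replacing each power $y(q)^k$ with the classical unbiased estimator
$$N'_t(q)(N'_t(q)-1)\cdots(N'_t(q)-k+1)/\lambda'^k.$$
Then $\mathbb E\hat G_t=\tilde G(\mu_t)=G(\mu_t)$. Also $\hat G_t=\tilde G(N'_t/\lambda')+O(\lambda^{-1})$ in $L^6$. Taylor's formula finishes the proof, because $\Pi(\mu_t)(N'_t/\lambda'-\mu_t)=J(\psi_{(t)})\zeta_t$. ∎

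We now define a correction $Z_t\in\mathcal V$. For $r\ne0$, put
$$\operatorname{Im}Z_t(r)=\frac{\operatorname{Im}\big(e^{-iY_t(r)}\hat G_{r,t}\big)}{|G_r(\tilde\mu_t)|}.$$
For any $r$, write $st+r=st'+r'$, where $t'$ is the home frame of this pixel. Put $\operatorname{Re}Z_t(r)=0$ if $t=t'$, and otherwise
$$\operatorname{Re}Z_t(r)=\frac{\hat A_{r,t}\hat B_{t'}-\hat B_t\hat A_{r',t'}}{2A_r(\tilde\mu_t)B(\tilde\mu_{t'})}.$$
The real part measures the disagreement between two frames about the amplitude of a common pixel.

Define the real field $\beta$ by $\beta(st'+r')=\operatorname{Re}\zeta_{t'}(r')$, again with $t'$ the home frame. Let $\mathcal N_t$ be the set of frames overlapping frame $t$, including $t$ itself, and let $\bar d_t=\max_{t'\in\mathcal N_t}d_{t'}$.

**Lemma 4.3.** *We have*
$$i\xi_t+Z_t=\zeta_t-\nabla_t\beta+e_t,$$
*where $e_t$ depends only on the frames in $\mathcal N_t$, and*
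$$\mathbb Ee_t=0,\qquad\|e_t\|_3\le C_\delta(\bar d_t\lambda^{-1/2}+\lambda^{-1}).$$

*Proof.* Put $\gamma=|G_r(\mu_t)|/|G_r(\tilde\mu_t)|=1+O(d_t)$ and $\xi=\xi_t(r)$. Then
$$\operatorname{Im}Z_t(r)=\gamma\operatorname{Im}\big(e^{-i\xi}\hat G_{r,t}/G_r(\mu_t)\big).$$
By independence and symmetry, the mean of $\xi+\operatorname{Im}Z_t(r)$ is $\mathbb E\xi-\gamma\,\mathbb E\sin\xi=0$.

Since $W$ is real, the logarithmic derivative of $G_r$ in the direction $\zeta_t$ has imaginary part $\operatorname{Im}\zeta_t(r)$. Lemmas 4.1 and 4.2 give $\operatorname{Im}Z_t(r)=-\xi+\operatorname{Im}\zeta_t(r)$, up to the stated error.

For the real part, let $t\ne t'$. Each product in the numerator has independent factors, and both products have mean $|\psi(st+r)|^2B(\mu_t)B(\mu_{t'})$. So the numerator is centered. Since $A_r/B=|\varphi(r)|^2$, the linear term of the quotient is $\operatorname{Re}\zeta_t(r)-\operatorname{Re}\zeta_{t'}(r')$, with the same error bound. For $t=t'$ this expression and $\operatorname{Re}Z_t(r)$ both vanish. Finally, $\zeta$ and $\beta$ are centered. ∎

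## 5. Phase unwrapping

The angles $Y_t(r)$ must be lifted to real numbers before they can be averaged. Some lifts will be wrong. We arrange that the mistakes are rare, centered and almost local.

The idea of joining opposite vortices by cuts comes from [17]. Removing neutral clusters scale by scale follows the pattern of [11, 16, 5] and of the $\mathbb Z_2$ algorithm in [1]. Here the vortex charges are themselves hidden by noise, and we read them by a vote among concentric rings.

Fix a large constant $L_0$, and let $L_{n+1}=L_n^{3/2}$.

**Lemma 5.1.** *Let $Y$ be as in Lemma 4.1, with $\mathbb E\xi_t(r)^4\le\nu$ for all $t,r$, where $\nu$ is sufficiently small. One can compute from $Y$ real numbers $\tilde Y_t(r)$ such that, almost surely,*
$$\tilde Y_t(r)=\tilde\theta(st+r)-\tilde\theta(st)+\xi_t(r)+\sum_{n\ge0}\kappa_{n,t}(r).$$
*Here $\tilde\theta$ is a real field congruent to $\theta$. Each $\kappa_{n,t}(r)\in2\pi\mathbb Z$ is a centered function of the $\xi_{t'}$ with $|t'-t|\le2L_n$, and*
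$$\mathbb E\kappa_{n,t}(r)^2\le\mathbb E\kappa_{n,t}(r)^4\le C\nu L_n^{-40}.$$

*Proof.* We measure angles in units of $2\pi$, and regard $(t,r)$ as an edge from $st$ to $st+r$. Until the last step we use only the *grid edges*, those with $r=(s,0)$ or $r=(0,s)$.

For a field $\eta$ on these edges, $\operatorname{curl}\eta(t)$ is its circulation around the square with lower left corner $st$. A field is *$L$-local* if its value at $t$ is a function of the $\xi_{t'}$ with $|t'-t|\le L$. It is *odd* if it changes sign with $\xi$, almost surely. Bounded odd fields are centered.

*Step 1. The induction.* We construct odd $L_n$-local fields with
$$\Gamma_n=\operatorname{curl}\eta_n+Q_n,\qquad\eta_n=\xi+\kappa_1+\dots+\kappa_n.$$
The field $\Gamma_n$ is computed from $Y$. The fields $Q_n$ and $\kappa_n$ take integer values and are used only in the analysis. We require
$$|\Gamma_n|,|Q_n|\le L_n^6,\qquad\mathbb P(Q_n(t)\ne0)\le C_1\nu L_n^{-120},\qquad\mathbb E|\kappa_n|^4\le C_1\nu L_n^{-40}, \tag{7}$$
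the last for $n\ge1$.

Let $\Gamma_0\in(-\frac12,\frac12]$ be congruent to $\operatorname{curl}Y$, and hence to $\operatorname{curl}\xi$. If $Q_0(t)\ne0$, one of four errors has modulus at least $1/8$. So (7) holds for $n=0$ with $C_1=CL_0^{120}$.

Assume that the construction has reached level $n$, and write $L=L_n$, $L'=L_{n+1}$. By (1) and (7), every finitely supported field $g$ on the grid edges satisfies
$$\mathbb E\langle\eta_n,g\rangle^2\le C\sqrt\nu\,\|g\|^2, \tag{8}$$
with $C$ independent of $n$.

*Step 2. Reading the charge.* Let $K$ be the largest integer with $\rho:=2\cdot4^KL\le L'/100$. If $L_0$ is large, then $K\ge\max(16,c\log L')$.

For $1\le k\le K$, let $\chi_k(y)$ equal $1$ for $|y|\le4^kL$, equal $0$ for $|y|\ge2\cdot4^kL$, and be linear in $|y|$ in between. The $k$-th *reading* at $t$ is the integer nearest to $\langle\Gamma_n,\chi_k(\cdot-t)\rangle$, with ties rounded towards zero. The *vote* $v(t)$ is the value taken by more than $K/2$ readings, or $0$ if there is none.

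Call $t$ *noisy* if $|\langle\operatorname{curl}\eta_n,\chi_k(\cdot-t)\rangle|\ge1/2$ for at least $K/4$ values of $k$. After summation by parts, these $K$ variables depend on disjoint rings of frames, so they are independent. The discrete gradient of $\chi_k$ has bounded $\ell^2$ norm. By (8) and Chebyshev's inequality,
$$\mathbb P(t\text{ is noisy})\le2^K(C\sqrt\nu)^{K/4}\le\nu(C\nu^{1/16})^K\le\nu L'^{-123}, \tag{9}$$
provided $\nu$ is small enough, independently of $n$.

*Step 3. Cancelling the charge.* Call $t$ a *leader* if $v(t)\ne0$ and $t$ is lexicographically first among the points of $B(t,3\rho)$ with nonzero vote. Subtract $v(t)$ from $\Gamma_n$ and from $Q_n$ at every leader. Call the results $\Gamma_{n+1}$ and $Q'$.

An *island* is a nonempty subset of $\operatorname{supp}Q'$ of diameter at most $3\rho$, at distance more than $10\rho$ from the rest of the support, on which $Q'$ sums to zero. In each island, move all charges to the lexicographically first point along dual paths, first horizontally and then vertically.

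This defines an integer field $\kappa_{n+1}$ whose curl is the restriction of $Q'$ to the islands. Put $Q_{n+1}=Q'-\operatorname{curl}\kappa_{n+1}$. The new fields are odd and $L'$-local. Since $|v|\le(2\rho+1)^2L^6+1$ and $L^6=L'^4$, we have
$$|\Gamma_{n+1}|,|Q'|,|Q_{n+1}|\le L'^6,\qquad|\kappa_{n+1}|\le L'^8.$$

*Step 4. The probability estimates.* Suppose that $B(t,30\rho)$ contains no noisy point, and that $S=\operatorname{supp}Q_n\cap B(t,30\rho)$ is empty or has diameter at most $2L$. We claim that $Q_{n+1}(t)=0$.

Let $Q_*$ be the total charge of $S$, and let $y\in B(t,29\rho)$. For all but at most one $k$, the function $\chi_k(\cdot-y)$ is identically $0$ or identically $1$ on $S$. More than $K/2$ readings therefore belong to $\{0,Q_*\}$, and so does $v(y)$. Moreover, $v(y)=0$ if $y$ is farther than $\rho$ from $S$, and $v(y)=Q_*$ if $y\in S$.

If $Q'(t)=0$, the claim holds. Otherwise $t$ is within $\rho$ of $S$. The ball $B(t,26\rho)$ then contains no leader if $Q_*=0$. If $Q_*\ne0$, it contains exactly one leader, whose vote is $Q_*$. In both cases $\operatorname{supp}Q'\cap B(t,26\rho)$ is an island containing $t$. This proves the claim.

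The values of $Q_n$ at distance more than $2L$ are independent, and $L^{-120}=L'^{-80}$. With (9), we get
$$\mathbb P(Q_{n+1}(t)\ne0)\le\nu L'^{-121}+L'^4(C_1\nu L'^{-80})^2\le C_1\nu L'^{-120}.$$
If $\kappa_{n+1}$ is nonzero at $t$, there is a noisy point or a point of $\operatorname{supp}Q_n$ within $5\rho$ of $t$. This has probability at most $2C_1\nu L'^{-78}$. Hence $\mathbb E|\kappa_{n+1}|^4\le2C_1\nu L'^{-46}$, which completes the induction.

*Step 5. The lift.* By the Borel–Cantelli lemma, $\eta_n$ and $\Gamma_n$ are eventually constant at each point. Their limits satisfy $\Gamma=\operatorname{curl}\eta$.

Every integer function on the squares is the curl of an integer field. We can therefore choose a lift $\tilde Y$ on the grid edges with $\operatorname{curl}\tilde Y=\Gamma$. Then $\tilde Y-\eta$ has zero curl, and is the gradient of a real field $\tilde\theta\equiv\theta$ on $s\mathbb Z^2$. Set $\kappa_0=0$ on the grid edges.

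The edges with $r\in\{0,\dots,s-1\}^2\setminus\{0\}$ attach each remaining pixel to the grid once. Lift them arbitrarily, set all $\kappa_n=0$ on them, and extend $\tilde\theta$ so that the stated formula holds.

For every other edge $e$, fix a path $\gamma$ of bounded length with the same endpoints, made of edges already treated. Choose the lift with $\tilde Y(e)-\tilde Y(\gamma)\in(-\frac12,\frac12]$. This difference equals $\xi(e)-\xi(\gamma)+\kappa_0(e)$, where $\kappa_0(e)$ is a bounded, odd, local integer that is nonzero with probability at most $C\nu$. The formula then holds on $e$ with $\kappa_n(e)=\kappa_n(\gamma)$ for $n\ge1$. ∎

## 6. The synchronization algorithm and its optimality

### 6.1. The algorithm

> **Unbiased phase synchronization**
>
> 1. Split the photons into three groups, and compute $\tilde H_t$ from the pilot.
> 2. Generate the angles $Y_t$ by Lemma 4.1, and lift them to $\tilde Y_t$ by Lemma 5.1.
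> 3. Form the corrected observations $\mathcal Y_t=i\tilde Y_t+Z_t$.
> 4. For each pixel $p$, let $j^p$ be the optimal flow for $\delta_p-\delta_0$ with respect to $(\tilde H_t)$. Output $\hat\theta(p)=\sum_t\langle j^p_t,\mathcal Y_t\rangle$.

The last step is a weighted least squares fit of a gradient to $\mathcal Y$. Its sum is defined as the limit along finitely supported flows, chosen from the pilot, whose $\ell^2$ distances to $j^p$ are summable. Such flows exist by Lemma 3.1, and convergence is proved below.

### 6.2. The error of the algorithm

At large distances the variance of the error is large, and a variance bound says nothing about an angle. We need the characteristic function with a small *relative* error. We obtain it by applying the local dependence argument of Stein's method [2] to one shell $\mathcal S_k$ at a time.

**Lemma 6.1.** *Let $(\Xi_t)_{t\in\mathbb Z^2}$ be independent, and let $(w_t)\in\ell^2$ be nonnegative and satisfy (4). Let $X_{n,t}$ be a real centered function of the $\Xi_{t'}$ with $t'\in B(t,2L_n)$, and suppose that*
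$$\|X_{n,t}\|_3\le\sigma L_n^{-10}w_t.$$
*If $\sigma$ is small enough, then $S=\sum_{n,t}X_{n,t}$ satisfies*
$$\big|e^{\operatorname{Var}S/2}\,\mathbb Ee^{iS}-1\big|\le C\sigma^3.$$

*Proof.* The series converges in $L^2$ by (1), so we may assume that it is finite. For indices $a=(n,t)$, write $a\sim a'$ if the two balls intersect.

Fix $k$. For $0\le x\le1$, let $S(x)=\sum_ac_aX_a$, where $c_a$ equals $1$ on the shells before $\mathcal S_k$, equals $x$ on $\mathcal S_k$, and equals $0$ beyond it. Put $\phi(x)=\mathbb Ee^{iS(x)}$ and $v(x)=\operatorname{Var}S(x)$. By (1) and (4), $v(x)\le C\sigma^2(k+1)$.

Let $V_a=\sum_{a'\sim a}c_{a'}X_{a'}$. Since $X_a$ is centered and independent of $S(x)-V_a$,
$$\mathbb EX_ae^{iS(x)}=i\sum_{a'\sim a}c_{a'}\,\mathbb EX_aX_{a'}e^{i(S(x)-V_a)}+O(\mathbb E|X_a|V_a^2).$$
In each term of the sum, also remove from the exponent the neighbors of $a'$. The expectation then factorizes. Restore all the removed terms in the factor that contains the exponential.

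Summing over the indices $a$ in $\mathcal S_k$ and using Hölder's inequality, we obtain
$$\big|\phi'+\tfrac12v'\phi\big|\le C\sum\|X_a\|_3\|X_{a'}\|_3\|X_{a''}\|_3.$$
The sum is over $a$ in $\mathcal S_k$, over $a'\sim a$, and over $a''$ adjacent to $a$ or $a'$.

Fix the three levels, and let $L$ be the largest of the three scales. The sites of $a'$ and $a''$ are within $8L$ of the site of $a$. By the inequality between arithmetic and geometric means, the corresponding sum of products of weights is at most $CL^4\sum w_t^3$, where $t$ ranges over the points within $8L$ of $\mathcal S_k$.

If $16L\le2^k$, then (4) bounds the last sum by $C2^{-\alpha k}$. Otherwise it bounds it by a constant, which is at most $CL2^{-\alpha k}$. Summing over the levels gives $|\phi'+v'\phi/2|\le C\sigma^32^{-\alpha k}$.

Adding the shell $\mathcal S_k$ therefore changes $e^{v/2}\phi$ by at most $C\sigma^32^{-\alpha k}e^{C\sigma^2(k+1)}$. For small $\sigma$, these changes sum to $O(\sigma^3)$. ∎

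We can now prove the first main theorem.

**Theorem 6.2.** *Suppose that Assumptions 2.1 and 2.2 hold. For every $\varepsilon>0$ there are $\delta$ and $\lambda_0$ with the following property. For all $\lambda\ge\lambda_0$ and every $\psi\in\mathcal O$, the output of the algorithm satisfies*
$$\hat\theta(p)\equiv\theta(p)-\theta(0)+X(p)\pmod{2\pi},$$
*where $X$ is a real random field with $\mathbb EX=0$. For every contrast $f$,*
$$\mathbb E\Big(\sum_pf(p)X(p)\Big)^2\le(1+\varepsilon)\frac{R_\psi(f)}\lambda, \tag{10}$$
*and for all pixels $p,p'$,*
$$\mathbb E\cos\big(X(p')-X(p)\big)\ge\exp\Big(-(1+\varepsilon)\frac{R_\psi(p,p')}{2\lambda}\Big). \tag{11}$$

*Proof.* Lemma 5.1 applies with $\nu=C_\delta\lambda^{-2}$. Together with Lemma 4.3 it gives
$$\mathcal Y_t=\nabla_t(i\tilde\theta-\beta)+\zeta_t+e_t+i\sum_n\kappa_{n,t}.$$
If $j$ is a finitely supported flow for $f$, it follows that
$$\sum_t\langle j_t,\mathcal Y_t\rangle=\sum_pf(p)\tilde\theta(p)+S(j),\qquad S(j):=\sum_t\Big\langle j_t,\ \zeta_t+e_t+i\sum_n\kappa_{n,t}\Big\rangle.$$

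Condition on the pilot. Then $S(j)$ is centered, and (1) gives
$$\|S(j)\|_2\le\Big(\frac1{\lambda'}\sum_t\langle j_t,H_t^{-1}j_t\rangle\Big)^{1/2}+C_\delta\Big(\sum_t\|j_t\|^2\Big(\frac{\bar d_t^2}\lambda+\frac1{\lambda^2}\Big)\Big)^{1/2}. \tag{12}$$
Thus $S$ extends continuously to $\ell^2$. The limit defining $\hat\theta(p)$ exists almost surely, and we may take $X(p)=S(j^p)$.

Fix $f$, and write $R=R_\psi(f)$. Let $u$, $j$ and $\tilde R$ be the potential, optimal flow and resistance of $f$ for the family $(\tilde H_t)$. By linearity, $\sum_pf(p)X(p)=S(j)$. By (2), both $\mathcal D(u)$ and $\sum_t\|j_t\|^2$ are at most $CR$.

Test the minimum in Lemma 3.1 with the flow that is optimal for $(H_t)$. By (6), this gives
$$\mathbb E\tilde R\le(1+C_\delta\lambda^{-1/2})R.$$
We also have
$$\sum_t\langle j_t,H_t^{-1}j_t\rangle\le\tilde R+C\sum_td_t\|j_t\|^2.$$

We must show that $j$ does not concentrate where the pilot is wrong. Fix $t$ and resample the pilot independently in $\mathcal N_t$. This gives a family $\tilde H'$ and a potential $u'$. For every finite-energy $v$,
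$$\sum_{t'}\langle\tilde H_{t'}\nabla_{t'}(u-u'),\nabla_{t'}v\rangle=\sum_{t'\in\mathcal N_t}\langle(\tilde H'_{t'}-\tilde H_{t'})\nabla_{t'}u',\nabla_{t'}v\rangle.$$
Taking $v=u-u'$ gives $\mathcal D(u-u')\le C\mathcal D(u';\mathcal N_t)$, and hence $\|j_t\|^2\le C\mathcal D(u';\mathcal N_t)$. The potential $u'$ is independent of $\bar d_t$ and has the same law as $u$. Therefore
$$\mathbb E\sum_t\bar d_t\|j_t\|^2\le C_\delta\lambda^{-1/2}\sum_t\mathbb E\mathcal D(u;\mathcal N_t)\le C_\delta\lambda^{-1/2}R.$$

Insert these bounds into (12), and recall that $\bar d_t\le C$. We obtain
$$\mathbb ES(j)^2\le\frac{1+C_\delta\lambda^{-1/4}}{1-2\delta}\cdot\frac R\lambda.$$
Choosing first $\delta$ and then $\lambda_0$ proves (10), with $\varepsilon/2$ in place of $\varepsilon$.

Now let $f=\delta_{p'}-\delta_p$ with $p\ne p'$. Given the pilot, the weights $w_t=\|j_t\|$ satisfy (4) by Lemma 3.3. Include the terms $\zeta_t+e_t$ in level $n=0$, which is possible because $L_0$ is large. Lemma 6.1 then applies to $S(j)$ with $\sigma=C_\delta\lambda^{-1/2}$. Averaging over the pilot with Jensen's inequality gives
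$$\mathbb E\cos S(j)\ge(1-C_\delta\lambda^{-3/2})\exp\Big(-(1+\varepsilon/2)\frac R{2\lambda}\Big).$$
Since $R\ge c$, the prefactor is at least $\exp(-\varepsilon R/4\lambda)$ for large $\lambda$. This proves (11). ∎

### 6.3. Optimality

At one fixed object, a lucky guess is perfect. We therefore test an estimator on small perturbations of the object, as is usual in local minimax theory.

Let $g(p)$ be independent standard Gaussian variables. Let $h$ be an independent Gaussian free field on $\mathbb Z^2$ with $h(0)=0$, that is, the centered Gaussian field with Cameron–Martin norm $\big(\sum_{p\sim p'}(h(p)-h(p'))^2\big)^{1/2}$. For $0<\tau<1$, put
$$\psi^\tau=\psi\exp\big(\sqrt\tau\sin(\sqrt\tau g)+i\tau h\big).$$
The amplitudes change by a factor between $e^{-\sqrt\tau}$ and $e^{\sqrt\tau}$. The phase differences within a frame change by $O(\tau)$ in mean square.

The proof below adapts the complex translation of McBryan and Spencer [21] to the Poisson likelihood.

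**Theorem 6.3.** *Suppose that Assumptions 2.1 and 2.2 hold. For every $\varepsilon>0$ and every sufficiently small $\tau$, there is $\lambda_0$ with the following property. Let $\lambda\ge\lambda_0$, $\psi\in\mathcal O$ and $p,p'\in\mathbb Z^2$. Generate the data from $\psi^\tau$, and put $\Delta=\arg\psi^\tau(p')-\arg\psi^\tau(p)$. Then every estimator $\hat\Delta$, even one that knows $\psi$, satisfies*
$$\mathbb E\cos(\hat\Delta-\Delta)\le\exp\Big(-(1-\varepsilon)\frac{R_\psi(p,p')}{2\lambda}\Big).$$

*Proof.* By martingale convergence, $e^{i\hat\Delta}$ can be replaced, with arbitrarily small error, by a function of modulus at most one of finitely many frames. It is therefore enough to bound
$$\sum_N\big|\mathbb E_{g,h}\,e^{i\Delta}\,\mathbb P_{\psi^\tau}(N)\big| \tag{13}$$
uniformly over finite sets $\Lambda$ of frames, where $N$ ranges over the possible counts in $\Lambda$.

Write $\psi^\tau=e^{x+iy}$ with $x,y$ real. In each frame, the expression
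$$\mu=b+U(\omega e^{x+iy})\cdot\bar U(\bar\omega e^{x-iy})$$
extends to an entire function of $(x,y)$. It is unchanged when a complex constant is added to $y$. The integrand in (13) is thus an entire function of finitely many Gaussian variables, and it is bounded when their imaginary parts are bounded.

For such a function $F$ and a centered Gaussian vector $Z$ with covariance $\Sigma$, shifting the contour gives
$$|\mathbb EF(Z)|\le e^{a^T\Sigma^{-1}a/2}\,\mathbb E|F(Z+ia)|.$$

Let $u$ be the potential of $\delta_{p'}-\delta_p$ for the object $\psi$, normalized by $\operatorname{Im}u(0)=0$. Write $R=R_\psi(p,p')$ and $w_t=\|\nabla_tu\|$. Then $\sum_t w_t^2\le CR$, and $w_t\le C$ by Lemma 3.3. We make the shift
$$g\mapsto g+\frac{i\operatorname{Re}u}{\lambda\tau},\qquad h\mapsto h+\frac{i\operatorname{Im}u}{\lambda\tau}.$$

Passing to a marginal does not increase the Cameron–Martin norm. So by (3), the Gaussian factor is at most $\exp(C_\tau R/\lambda^2)$. The modulus of $e^{i\Delta}$ becomes $e^{-R/\lambda}$. If $\mu^*_t$ are the shifted complex means, the moduli of the Poisson weights sum over $N$ to
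$$\exp\Big(\lambda\sum_{t\in\Lambda}\sum_q\big(|\mu^*_t(q)|-\operatorname{Re}\mu^*_t(q)\big)\Big).$$

Put $u_g=\cos(\sqrt\tau g)\operatorname{Re}u+i\operatorname{Im}u$. After subtracting a constant from $y$ in each frame, Taylor's formula gives
$$\mu^*_t=\mu(\psi^\tau_{(t)})+\frac i\lambda J(\psi^\tau_{(t)})\nabla_tu_g+O_\tau(w_t^2/\lambda^2).$$
Use $|z|-\operatorname{Re}z\le(\operatorname{Im}z)^2/(2\operatorname{Re}z)$ for $\operatorname{Re}z>0$, together with $\mu\ge b$ and the Lipschitz continuity of $H$. We find
$$\lambda\sum_q\big(|\mu^*_t(q)|-\operatorname{Re}\mu^*_t(q)\big)\le\frac{\langle\nabla_tu,H_t\nabla_tu\rangle}{2\lambda}+\frac{Cw_t^2\Theta_t}\lambda+\frac{C_\tau w_t^2}{\lambda^2},$$
where
$$\Theta_t=\sum_{r\in\Omega}\big(\sqrt\tau\,|g(st+r)|+\tau|h(st+r)-h(st)|\big).$$

The first terms on the right sum to at most $R/2\lambda$. The sum of the second terms has mean at most $C\sqrt\tau R/\lambda$. As a function of $(g,h)$, its squared Lipschitz constant in the Cameron–Martin norm is at most $C\sum_tw_t^4/\lambda^2\le CR/\lambda^2$. By Gaussian concentration, its exponential moment is at most $\exp(C\sqrt\tau R/\lambda+CR/\lambda^2)$.

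Altogether, (13) is at most
$$\exp\Big(-\frac R{2\lambda}\Big(1-C\sqrt\tau-\frac{C_\tau}\lambda\Big)\Big),$$
which proves the theorem. ∎

The two theorems also determine the worst-case performance. Define
$$\mathcal C_\lambda(p,p')=\sup_{\hat\Delta}\inf_{\psi\in\mathcal O}\mathbb E\cos\big(\hat\Delta-\theta(p')+\theta(p)\big),\qquad R^*(p,p')=\sup_{\psi\in\mathcal O}R_\psi(p,p'),$$
where randomized estimators are allowed.

**Corollary 6.4.** *Suppose that Assumptions 2.1 and 2.2 hold.*

*(a) As $\lambda\to\infty$, uniformly over all $p\ne p'$,*
$$-\log\mathcal C_\lambda(p,p')=(1+o(1))\frac{R^*(p,p')}{2\lambda}\asymp\frac{\log(1+|p-p'|)}\lambda.$$

*(b) If $\lambda$ is sufficiently small, then $\mathcal C_\lambda(p,p')\le Ce^{-c|p-p'|}$.*

*Proof.* (a) The lower bound on $\mathcal C_\lambda$ is Theorem 6.2. For the upper bound, take any $\psi\in\mathcal O$ and clip its modulus to $[a_0e^{\sqrt\tau},e^{-\sqrt\tau}]$. This changes $R_\psi$ by a factor $1+O(\sqrt\tau)$, and it ensures that $\psi^\tau\in\mathcal O$. Now apply Theorem 6.3 and Lemma 3.2.

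(b) Let $|\psi|=1$, with independent uniform phases. The total count in a frame has mean $\lambda(1+Mb)$, whatever the phases. Frames are therefore nonempty independently, with probability at most $C\lambda$, and an empty frame contributes a constant to the likelihood.

Suppose that no chain of overlapping nonempty frames joins $p$ to $p'$. Given any finite set of frames, the posterior is then invariant under a common rotation of the pixels connected to $p$. The posterior mean of $e^{i(\theta(p')-\theta(p))}$ is thus zero. Counting self-avoiding chains bounds the probability of a connection by $C(C\lambda)^{c|p-p'|}$. ∎

*Remark.* Let $D=\lambda/s^2$ be the dose per pixel. By Lemma 3.2, at high dose,
$$\mathcal C_\lambda(p,p')\le C\,|p-p'|^{-(1-\varepsilon)/(8\pi D\sqrt{\det V})}.$$
The exponent depends on the probe only through the size $\sqrt{\det V}$ of its spot. No choice of lens phase or detection optics within our model can improve on it.

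## 7. Conclusions

We have determined the range of phase synchronization in ptychography at a fixed, sufficiently large dose. The optimal correlation is that of a centered Gaussian error whose variance is the Cramér–Rao bound, up to a factor close to one. This holds near every object, and it continues to hold at distances where that variance is much larger than a full turn. For long-range phase recovery, the design question in [20] thus reduces to minimizing the resistance $R_\psi$ over the objects of interest.

We mention four problems that remain. First, our threshold $\lambda_0$ depends on the polynomials in Assumption 2.2 and may be far above experimental doses. A realistic estimate would be valuable, as would a treatment of the case $b=0$. Second, a centrally symmetric probe intensity leaves a twin image in each far-field frame. Such probes require a version of Assumption 2.2 that involves several frames. Third, we have assumed that the probe and the scan positions are known, and errors in either may reintroduce a bias. Last, we do not know whether alternating projection or maximum likelihood, which contain no correction for bias, can reach the same range.
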